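# Bounding Causal Effects in a Sub-Population with Latent Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The s-ID problem asks for the effect of an intervention in a sub-population, given only observational data from that sub-population. With latent variables, Abouei, Mokhtarian, Kiyavash and Grossglauser identify the effect when a separation condition holds and no s-Hedge exists. Otherwise their algorithm fails. We extend their theorem from identification to bounds, for variables with finite domains. To this end, we introduce two graphical notions, blocks and cloaks, which yield a polynomial-time criterion. In every causal graph, the criterion guarantees non-trivial bounds, however small the sub-population is. It is also necessary, in a class that includes all graphs where selection is not confounded with its own ancestors. When it fails there, one fixed data distribution allows the interventional probability of an outcome event to be arbitrarily close to both 0 and 1.

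## 1 Introduction

Many causal studies rely on registries, volunteer cohorts or customer records. Membership in such a group depends on the variables under study, and the probability of being included is rarely known.

**Sub-Population Data.** Let $\mathbf V$ be the observed variables and let $S=1$ indicate membership. The data follow $P^s(\mathbf V):=P(\mathbf V\mid S=1)$. The target is $P^s_{\mathbf X}(\mathbf Y):=P_{\mathbf X}(\mathbf Y\mid S=1)$, the distribution of the outcomes $\mathbf Y$ among the units that are selected after an intervention on $\mathbf X$.

**Identification and Bounds.** The target is called s-ID if the causal graph and $P^s$ determine it. When they do not, one looks for bounds. Without selection, non-trivial bounds always exist, because $P_{\mathbf x}(\mathbf y)\ge P(\mathbf x,\mathbf y)$ [Man90]. With $P^s$ in place of $P$, this inequality can fail, since a treatment that affects selection brings new units into the sub-population.

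**Related Work.** The s-ID problem was introduced and solved without latent variables in [AMK24]. The closest work to ours is [AMKG24], whose main theorem gives a necessary condition and a sufficient condition in the presence of latent variables. Table 1 compares it with our result. Other work on identification under selection treats population effects [BT15], a conditioning operation on causal models [CZM24], partial ancestral graphs [CM26], and restricted distribution classes [QKH+26]. Bounds under selection are known for particular designs [Lee09, GSS22] and in terms of sensitivity parameters [SV19]. They can also be computed numerically for a given instance [ZAC+22, DFK+24]. Without selection, [Bel24] inserts bounds into an identification algorithm. We know of no earlier graphical characterization of when sub-population data bound an effect at all.

*Table 1: Conclusions about $P^s_{\mathbf X}(\mathbf Y)$. Condition (1) is due to [AMKG24]. Criterion (3) and direct graphs are introduced below.*

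| Graph and query | [AMKG24] | This paper |
|---|---|---|
| (1) holds, no s-Hedge | Exact formula | Same formula, as an interval of width zero |
| (1) holds, an s-Hedge exists | Fail | Explicit interval |
| (1) fails, (3) holds | Fail | Bounded away from 0 and 1 for all positive data |
| (3) fails, direct graph | Fail | Sharp bounds are $[0,1]$ for some event and data |

**Not s-ID Does Not Mean Uninformative.** Two effects can violate the same necessary condition for s-ID and still behave very differently.

**Example 1.** A drug $X$ affects recovery $Y$ through a biomarker $M$. Unrecorded frailty confounds $X$ and $Y$, and entry into a registry depends on the drug. The graph is
$$X\to M\to Y,\qquad X\leftrightarrow Y,\qquad X\to S .$$
The effect $P^s_x(y)$ is not s-ID. Its sharp bounds are the minimum and maximum over $x'$ of $\sum_m P^s(m\mid x)P^s(y\mid m,x')$. Now add the edge $X\to Y$. Even if $X,M,Y$ are independent fair coins in the registry, $P^s_{X=1}(Y=1)$ can be arbitrarily close to 0 or to 1. Appendix A verifies both claims.

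Our contributions are the following.

- We define blocks and cloaks, which play for bounds the roles that s-components and s-Hedges play for identification (Section 4).
- We give a polynomial-time criterion for the existence of non-trivial bounds, covering conditional effects as well. It is sufficient in all graphs, and necessary and sufficient in direct graphs. The same theorem contains the formula of [AMKG24] as its zero-width case (Theorem 5.1).
- We use the criterion to determine which sensitivity assumptions on selection suffice to bound an effect (Theorem 6.1).

**Organization.** Sections 2 and 3 fix notation and review s-ID. Section 4 introduces the new notions, and Section 5 states the main results. Section 6 treats sensitivity assumptions. All proofs are in the appendix.

## 2 Preliminaries

Bold capitals denote sets of variables, and lowercase letters denote values.

**Graph Definitions.** Let $\mathcal G^s$ be an acyclic directed mixed graph (ADMG) on $\mathbf V^+:=\mathbf V\cup\{S\}$ in which $S$ has no children. It has $n$ vertices and $m$ edges. We write $Pa$ for parents and $Anc$ for ancestors, where each vertex is its own ancestor. For $\mathbf C\subseteq\mathbf V^+$:

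- $Fa(\mathbf C):=\mathbf C\cup Pa(\mathbf C)$.
- The *c-components* of $\mathbf C$ are the connected components of the bidirected part of the induced graph $\mathcal G^s[\mathbf C]$.
- A *sink* of $\mathbf C$ is a vertex of $\mathbf C$ with no child in $\mathbf C$.

Two sets *touch* if they intersect or are joined by a bidirected edge.

**SCM.** A *model* has mutually independent exogenous variables and an equation $V=f_V(Pa(V),\mathbf U^V)$ for each $V\in\mathbf V^+$. Two vertices may share an exogenous variable only if a bidirected edge joins them. Functions may ignore some of their arguments. Each observed variable has a finite domain with at least two values, and the exogenous variables are unrestricted.

**Modeling a Sub-Population.** The variable $S$ is binary. As in [AMKG24], we only consider models with $P(S=1)>0$ and $P^s>0$. We write
$$\pi:=P(S=1),\qquad \eta:=\min_{\mathbf v}P^s(\mathbf v).$$
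The data reveal $\eta$ but not $\pi$.

**Intervention.** For a value $\mathbf v$ of $\mathbf V$, extended by $S=1$, let $Q[\mathbf C](\mathbf v)$ be the probability that $f_V(pa_V,\mathbf U^V)=v$ for all $V\in\mathbf C$. This is the usual c-factor [TP02]. In particular, $Q[\mathbf V^+]=\pi P^s$ and $Q[\mathbf V^+\setminus\mathbf X]=P_{\mathbf x}(\mathbf v\setminus\mathbf x,S=1)$.

**Problem Setup.** Fix disjoint sets $\mathbf X,\mathbf Y,\mathbf W\subseteq\mathbf V$, where $\mathbf W$ may be empty. We ask what $\mathcal G^s$ and $P^s$ imply about $P^s_{\mathbf x}(\mathbf y\mid\mathbf w):=P_{\mathbf x}(\mathbf y\mid\mathbf w,S=1)$.

## 3 s-ID, s-component, and s-Hedge

This section restates what we need from [AMKG24]. Let $\mathbf V_{AS}:=\mathbf V\cap Anc(S)$ and $\mathbf V_{NS}:=\mathbf V\setminus Anc(S)$. The same subscripts denote intersections with these two sets. For $\mathbf H\subseteq\mathbf V_{NS}$, put $Q^s[\mathbf H]:=Q[\mathbf H\cup Anc(S)]/Q[Anc(S)]$.

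**Definition 3.1 (s-component and s-Hedge).** The s-components of $\mathbf H\subseteq\mathbf V_{NS}$ are its non-empty intersections with the c-components of $\mathbf H\cup Anc(S)$. An s-Hedge for a single s-component $\mathbf D$ is a single s-component $\mathbf H\supsetneq\mathbf D$ whose sinks all lie in $\mathbf D$.

Let $\mathbf D$ be the set of ancestors of $\mathbf Y_{NS}$ in $\mathcal G^s[\mathbf V_{NS}\setminus\mathbf X]$, and let $\mathbf D_1,\dots,\mathbf D_k$ be its s-components.

**Theorem 3.2 ([AMKG24, Theorem 5.1 and Algorithm 1]).** If $P^s_{\mathbf X}(\mathbf Y)$ is s-ID, then
$$(\mathbf X_{AS}\perp\!\!\!\perp\mathbf Y\mid\mathbf X_{NS},S)\quad\text{in }\ \mathcal G^s_{\underline{\mathbf X_{AS}}\,\overline{\mathbf X_{NS}}}.\tag{1}$$
This is $m$-separation after deleting the edges out of $\mathbf X_{AS}$ and the edges with an arrowhead at $\mathbf X_{NS}$. Whenever (1) holds,
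$$P^s_{\mathbf x}(\mathbf y)=\sum_{\mathbf V_{AS}\setminus(\mathbf X\cup\mathbf Y)}P^s(\mathbf v_{AS}\setminus\mathbf x\mid\mathbf x_{AS})\sum_{\mathbf D\setminus\mathbf Y}\prod_iQ^s[\mathbf D_i].\tag{2}$$
For each $i$, the subroutine sID-Single computes $Q^s[\mathbf H_i]$ from $P^s$, for a set $\mathbf H_i$ that is either $\mathbf D_i$ or an s-Hedge for $\mathbf D_i$. Hence the effect is s-ID if (1) holds and no $\mathbf D_i$ has an s-Hedge.

In both graphs of Example 1, the edge $X\leftrightarrow Y$ violates (1).

## 4 s-Boundability, Block, and Cloak

**Definition 4.1 (s-boundable).** The *sharp bounds* at $P^s$ are the infimum and supremum of $P^s_{\mathbf x}(\mathbf y\mid\mathbf w)$ over all models that generate $P^s$. The effect is *s-boundable* if the sharp lower bound is positive for all finite domains, every $P^s$ generated by a model, and all $\mathbf x,\mathbf y,\mathbf w$.

Positive lower bounds for all $\mathbf y$ also give upper bounds below 1. We first isolate the variables whose distribution selection may distort without limit.

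**Definition 4.2 (Boundary and direct graph).** Let $\mathbf K$ be the c-component of $Anc(S)$ that contains $S$. The *boundary* is $\mathbf T:=Fa(\mathbf K)$. The graph is *direct* if $\mathbf T=\{S\}\cup Pa(S)$.

A graph is direct whenever no bidirected edge joins $S$ to one of its ancestors. This allows arbitrary confounding within $\mathbf V$, and between $S$ and $\mathbf V_{NS}$. All the augmented graphs in the examples of [AMKG24] are direct.

**Definition 4.3 (Block).** A set $\mathbf H$ is *anchored* if each vertex of $\mathbf H\setminus\mathbf T$ has a child in its own c-component of $\mathbf H$. Unions of anchored sets are anchored, so every set $\mathbf C$ has a largest anchored subset $\mathbf C^\circ$. The *blocks* are the c-components of $(\mathbf V^+)^\circ$.

We write $f\lesssim g$ if $f\le\eta^{-c}g$ in every model, whatever the domains, for a constant $c$ depending only on $n$. We write $f\asymp g$ if $f\lesssim g\lesssim f$. A function is *$\mathbf R$-flat* if $f(\mathbf v)\asymp f(\mathbf v')$ whenever $\mathbf v$ and $\mathbf v'$ agree on $\mathbf R$. A set $\mathbf C$ is *flat* if $Q[\mathbf C]$ is $\mathbf T$-flat. For instance, $\mathbf V^+$ is flat, since $Q[\mathbf V^+]\asymp\pi$.

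**Lemma 4.4.** Let $\mathbf C$ be flat.

1. Every union of c-components of $\mathbf C$ is flat.
2. If $V\in\mathbf C\setminus\{S\}$ has no child in its c-component of $\mathbf C$, then $\mathbf C\setminus\{V\}$ is flat.
3. If $\mathbf C^\circ\subseteq\mathbf C'\subseteq\mathbf C$, then $Q[\mathbf C']\asymp Q[\mathbf C]$. In particular, $\mathbf C'$ is flat.

The first two rules parallel the identification steps of [TP02]. The third also reaches factors that are not identifiable. The next notion describes where these rules get stuck.

**Definition 4.5 (Cloak).** Let $\mathbf B\subseteq\mathbf V^+\setminus\mathbf X$ be a single c-component. A *cloak* for $\mathbf B$ is a non-empty anchored set $\mathbf H$ such that

- every c-component of $\mathbf H$ intersects $\mathbf X$ and touches $\mathbf B$, and
- every sink of $\mathbf H$ lies in $Fa(\mathbf B)\cup\{S\}$.

**Definition 4.6 (Blind set and reach).** For $\mathbf R\subseteq\mathbf V^+$, let $\mathrm{Blind}(\mathbf R)$ be the largest subset of $\mathbf V^+\setminus\mathbf X$ whose c-components all have cloaks and whose sinks all lie in $\mathbf R$. The *reach* $\mathbf R^*$ is the smallest set $\mathbf R\supseteq\mathbf W\cup\{S\}$ such that
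$$\mathbf T\cap Fa(\mathbf F)\subseteq\mathbf R\quad\text{for every block }\mathbf F\text{ that intersects }\mathbf X\text{ or touches }\mathrm{Blind}(\mathbf R).$$

A cloak for $\mathbf B$ is also a cloak for any larger single c-component in $\mathbf V^+\setminus\mathbf X$. The defining conditions of $\mathrm{Blind}(\mathbf R)$ are therefore preserved by unions, so this set exists. It grows with $\mathbf R$, so $\mathbf R^*$ is obtained by iteration from $\mathbf W\cup\{S\}$.

Informally, the vertices of a cloaked set can jointly detect that an intervention has occurred. The reach consists of variables that conditioning and selection can push to chosen values after the intervention.

**Example 2.** Consider $Z\to X\to Y$, $X\to S$ and $X\leftrightarrow Z\leftrightarrow Y$, with $\mathbf W=\varnothing$. Then $\mathbf T=\mathbf R^*=\{X,S\}$, and the block $\{Z,X\}$ is a cloak for $\{Y\}$.

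Now replace $Z\to X$ by $Z\to M\to X$. The blocks become $\{X\}$ and $\{S\}$, and only $\{Z,Y\}$ has a cloak. Since $Z$ is a sink of that set, $\mathrm{Blind}(\mathbf R^*\cup\{Y\})$ is empty.

## 5 Main Results

Our criterion is
$$\mathbf Y\cap\Big(\mathbf R^*\cup Fa\big(\mathrm{Blind}(\mathbf R^*\cup\mathbf Y)\big)\Big)=\varnothing.\tag{3}$$

**Theorem 5.1.** Let $\mathbf X,\mathbf Y,\mathbf W$ be disjoint subsets of $\mathbf V$.

1. If (3) holds, then every model satisfies
$$P^s_{\mathbf x}(\mathbf y\mid\mathbf w)\ge\eta^{\kappa}\quad\text{for all }\mathbf x,\mathbf y,\mathbf w,$$
where $\kappa$ depends only on $n$.
2. Suppose $\mathcal G^s$ is direct and (3) fails. Then there are finite domains, values $\mathbf x,\mathbf w$, and a set $\mathcal E$ of values of $\mathbf Y$ with the following property. Over the models whose $P^s$ is exactly uniform, $P^s_{\mathbf x}(\mathbf Y\in\mathcal E\mid\mathbf w)$ has infimum 0 and supremum 1. In particular, the sharp lower bound is 0 for every $\mathbf y$.
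3. Suppose (1) holds. Define $\ell(\mathbf y)$ by replacing each $Q^s[\mathbf D_i]$ in (2) with the maximum of $Q^s[\mathbf H_i]$ over the variables outside $Fa(\mathbf D_i)\cup\mathbf V_{AS}$. Then
$$0<\ell(\mathbf y)\le P^s_{\mathbf x}(\mathbf y)\le1-\sum_{\mathbf y'\ne\mathbf y}\ell(\mathbf y').$$
The two bounds coincide if no $\mathbf D_i$ has an s-Hedge.

Consequently, in a direct graph, $P^s_{\mathbf X}(\mathbf Y\mid\mathbf W)$ is s-boundable **if and only if** (3) holds.

Parts 1 and 2 are the substance of the theorem. Part 3 combines Theorem 3.2 with the known monotonicity of c-factors, in the spirit of [Man90, Bel24].

**Remark 5.2.** The inequality $P^s_{\mathbf x}(\mathbf y\mid\mathbf w)\ge\pi P^s(\mathbf x,\mathbf y,\mathbf w)$ always holds, but it involves the unknown $\pi$. The bound in Part 1 does not. We make no attempt to optimize $\kappa$. The domains in Part 2 depend on the graph and the query, and need not be binary. Directness cannot be dropped from Part 2 (Appendix A).

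Without latent variables, every graph is direct, the blocks are the singletons of $\mathbf T$, and there are no cloaks. An effect is then s-boundable exactly when there is no triangle $Y\to X\to S\leftarrow Y$ with $X\in\mathbf X$ and $Y\in\mathbf Y$.

**Example 3.** In Example 2, the first effect is not s-boundable and the second is. Next, consider $X\to Y$, $X\leftrightarrow Y$ and $X\to Z\to S$. Condition (1) fails, and the effect is not identifiable even from unbiased data. However, no anchored set contains $X$, so (3) holds and the effect is s-boundable.

**Algorithm for s-Boundability.** Algorithm 1 checks (3) by successive deletions.

> **Algorithm 1: Checking criterion (3)**
>
> **Function sBound**$(\mathbf X,\mathbf Y,\mathbf W,\mathcal G^s)$
> 1. Compute $\mathbf T$ and the blocks. Set $\mathbf R\gets\mathbf W\cup\{S\}$.
> 2. Until $\mathbf R$ stops changing, add $\mathbf T\cap Fa(\mathbf F)$ to $\mathbf R$ for all blocks $\mathbf F$ that intersect $\mathbf X$ or touch **Blind**$(\mathbf R)$.
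> 3. Return whether $\mathbf Y$ is disjoint from $\mathbf R\cup Fa(\textbf{Blind}(\mathbf R\cup\mathbf Y))$.
>
> **Function Blind**$(\mathbf R)$
> 1. Set $\mathbf B\gets\mathbf V^+\setminus\mathbf X$.
> 2. While possible, *discard* a c-component $\mathbf C$ of $\mathbf B$ with **Cloak**$(\mathbf C)=\varnothing$, or *delete* a sink of $\mathbf B$ outside $\mathbf R$.
> 3. Return $\mathbf B$.
>
> **Function Cloak**$(\mathbf C)$
> 1. Set $\mathbf H\gets\mathbf V^+$.
> 2. While possible, remove from $\mathbf H$ one of the following:
>    - a vertex outside $\mathbf T$ with no child in its c-component of $\mathbf H$;
>    - a c-component that misses $\mathbf X$ or does not touch $\mathbf C$;
>    - a sink outside $Fa(\mathbf C)\cup\{S\}$.
> 3. Return $\mathbf H$.

**Proposition 5.3.** Algorithm 1 decides (3) in time $O(n^3(n+m))$.

**Example 4.** The iteration in sBound is needed. Let $X_i\to Z_i$ and $X_i\leftrightarrow Z_i$ for $i=1,2$. Add $M\to Z_2$, $Z_1\leftrightarrow M\leftrightarrow Z_3$ and $Y\to Z_3$, and let $Pa(S)=\{Z_1,Z_2,Z_3,Y\}$. The first round gives $\mathbf R=\{S,Z_1,Z_2\}$. Then $\mathrm{Blind}(\mathbf R)=\{Z_1,M,Z_2\}$ touches the block $\{Z_3\}$, which brings $Y$ into the reach. Hence $P^s_{X_1,X_2}(Y)$ is not s-boundable.

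In one family of graphs, the sharp bounds have a closed form whether or not (1) holds.

**Proposition 5.4.** Suppose no vertex of $\mathbf X_{AS}$ has a bidirected edge and no $\mathbf D_i$ has an s-Hedge. Let $\mathbf Z:=Pa(\mathbf X_{AS})\setminus\mathbf X$. Then $h(\mathbf z):=P^s_{\mathbf x_{NS}}(\mathbf y\mid\mathbf x_{AS},\mathbf z)$ is computable from $P^s$, and
$$\min_{\mathbf z}h(\mathbf z)\le P^s_{\mathbf x}(\mathbf y)\le\max_{\mathbf z}h(\mathbf z).$$
If $\mathbf X_{AS}\cup\mathbf Z\subseteq Pa(S)$, these bounds are sharp at every $P^s$.

## 6 Reduction from Sensitivity Analysis to s-Boundability

When an effect is not s-boundable, an analyst may be willing to limit the influence of some causes of selection. Suppose $S$ has no bidirected edges, and let $\mathbf J\subseteq Pa(S)$ and $\Lambda\ge1$. Call a model *$(\mathbf J,\Lambda)$-limited* if changing only the values of $\mathbf J$ changes $P(S=1\mid Pa(S))$ by a factor of at most $\Lambda$.

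**Theorem 6.1.** Let $\mathcal G'$ be $\mathcal G^s$ without the edges from $\mathbf J$ to $S$. If (3) holds in $\mathcal G'$, then every $(\mathbf J,\Lambda)$-limited model satisfies
$$P^s_{\mathbf x}(\mathbf y\mid\mathbf w)\ge\Lambda^{-1}(\eta/\Lambda)^\kappa .$$
Otherwise, for every $\Lambda\ge1$, the conclusion of Theorem 5.1(2) holds within the $(\mathbf J,\Lambda)$-limited models.

**Example 5.** Take $X\to Y$, $X\leftrightarrow Y$, $X\to Z\to S$ and $X\to S$. Limiting the direct influence of $X$ on $S$ gives non-trivial bounds. No limit on the influence of $Z$ alone can guarantee them.

## 7 Conclusion

We extended the identification theorem of [AMKG24] to bounds, including for effects that the theorem shows are not s-ID. In direct graphs, a polynomial-time criterion decides exactly whether sub-population data always bound an effect. In other graphs the criterion is only sufficient, and we leave a characterization open. Our results do not address the conjecture in [AMKG24] that its algorithm is complete for point identification.

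# Appendix

Appendix A works out examples. Appendix B collects the tools, and Appendix C proves the results.

## A Additional Examples

**Verification of Example 1.** Under $do(x)$, the variable $S$ is independent of $Y$. Also, $P(m,y\mid x)=P^s(m,y\mid x)$. The front-door formula [Pea95] therefore gives
$$P^s_x(y)=\sum_{x'}P(x')\sum_mP^s(m\mid x)P^s(y\mid m,x').$$
Every positive law $p$ for $X$ is compatible with the data. To see this, take $X=U\sim p$, draw $M$ from $P^s(m\mid X)$ and $Y$ from $P^s(y\mid M,X=U)$, and select with probability proportional to $P^s(x)/p(x)$. This proves the first claim.

For the second claim, let $X=U\sim Bern(\varepsilon)$ and let $M$ be a fair coin. Let $Y$ be a fair coin if $X=U$, and a fixed bit $b$ otherwise. Select with probability $1-\varepsilon$ if $X=1$, and with probability $\varepsilon$ if $X=0$. Then $P^s$ is uniform, while $P^s_{X=1}(Y=b)=1-\varepsilon/2$.

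**A graph that is not direct.** Take $X\to Z_1\to Z_2\to S$, $Z_1\leftrightarrow S$, $X\to Y$ and $X\leftrightarrow Y$. Here $X\in\mathbf T$, so $\{X\}$ is a cloak for $\{Y\}$ and (3) fails. However,
$$P(x)\,Q[\{Z_1,S\}]\asymp\pi/P(z_2\mid z_1).$$
Summing over $z_1$ turns the left side into $P(x)Q[\{S\}]$, and $Q[\{S\}]$ depends only on $z_2$. Hence $P(x)\asymp P(x')$ for all $x,x'$, so $P(x)\gtrsim1$. Therefore $P^s_x(y)=P_x(y)\ge P(x)P^s(y\mid x)\gtrsim1$, and the effect is s-boundable.

## B Technical Preliminaries

The following standard facts are immediate from the definition of $Q$. For (Q3), note that sets which do not touch share no exogenous variable.

- **(Q1)** $Q[\mathbf C]$ depends only on the values of $Fa(\mathbf C)$.
- **(Q2)** If $\mathbf C'\subseteq\mathbf C$, then $Q[\mathbf C']\ge Q[\mathbf C]>0$.
- **(Q3)** If $\mathbf C$ and $\mathbf C'$ do not touch, then $Q[\mathbf C\cup\mathbf C']=Q[\mathbf C]\,Q[\mathbf C']$.
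- **(Q4)** If $V\ne S$ is a sink of $\mathbf C$, then $\sum_VQ[\mathbf C]=Q[\mathbf C\setminus\{V\}]$.

The set $\mathbf V$ takes at most $1/\eta$ values. So a sum of positive terms over values of observed variables is $\asymp$ its largest term.

**Parity layers.** We use a version of the parity construction of [SP06]. All sums of bits are modulo 2.

Let $\mathbf H\subseteq\mathbf V^+$. For each non-sink $V$ of $\mathbf H$, choose a child $c(V)\in\mathbf H$. If $\mathbf H$ is anchored and $V\notin\mathbf T$, choose $c(V)$ in the c-component of $V$. Place a fresh fair bit $U_e$ on each bidirected edge $e$ inside $\mathbf H$. Given input bits $a_V$ that are independent of the $U_e$, the *parity layer* on $\mathbf H$ is
$$\xi_V=a_V+\sum_{e\ni V}U_e+\sum_{V':\,c(V')=V}\xi_{V'}\qquad(V\in\mathbf H).$$
For a c-component $\mathbf F$ of $\mathbf H$, put
$$\sigma_{\mathbf F}(\xi):=\sum_{V\in\mathbf F}\Big(\xi_V+\sum_{V':\,c(V')=V}\xi_{V'}\Big).$$

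**Lemma B.1.** Condition on the inputs.

1. The vector $\xi$ is uniform subject to $\sigma_{\mathbf F}(\xi)=\sum_{V\in\mathbf F}a_V$ for all $\mathbf F$.
2. If the bits of $\mathbf H\cap\mathbf X$ are set to 0 by intervention, the other bits are uniform subject only to the constraints of those $\mathbf F$ that miss $\mathbf X$.
3. The sum $\sum_{\mathbf F}\sigma_{\mathbf F}(\xi)$ equals the sum of $\xi_V$ over the sinks of $\mathbf H$.
4. If $\mathbf H$ is anchored, each $\sigma_{\mathbf F}$ depends only on the bits of $\mathbf H\cap\mathbf T$.

*Proof.* Let $r_V:=\xi_V+\sum_{c(V')=V}\xi_{V'}$. The map $\xi\mapsto r$ is triangular, hence bijective. The same holds on $\mathbf H\setminus\mathbf X$ when the bits of $\mathbf X$ are fixed.

Since $\mathbf F$ is connected, the vector $(\sum_{e\ni V}U_e)_{V\in\mathbf F}$ is uniform on the vectors with sum 0. Its restriction to a proper subset of $\mathbf F$ is therefore uniform. Different c-components use independent bits. This gives Parts 1 and 2.

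The bit of a non-sink $V$ occurs exactly in $r_V$ and $r_{c(V)}$, and the bit of a sink occurs only in $r_V$. This gives Parts 3 and 4. ∎

## C Proofs of Main Results

### C.1 Proof of Lemma 4.4

*Part 1.* Order $\mathbf C$ topologically. If $S\in\mathbf C$, put first the set $\mathbf C_S$ of ancestors of $S$ in $\mathcal G^s[\mathbf C]$, so that $S$ is its last vertex.

We show by backward induction that every initial segment $\mathbf C^{(i)}$ is flat. Removing a last vertex other than $S$ is a summation by (Q4), and summation preserves $\mathbf T$-flatness. To remove $S$, let $\mathbf K'\subseteq\mathbf K$ be its c-component in $\mathbf C_S$. By (Q3),
$$\frac{Q[\mathbf C_S\setminus\{S\}]}{Q[\mathbf C_S]}=\frac{Q[\mathbf K'\setminus\{S\}]}{Q[\mathbf K']}.$$
By (Q1), this ratio depends only on $\mathbf T$, so flatness is again preserved.

If $\mathbf F$ is a union of c-components of $\mathbf C$, then (Q3) and telescoping give
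$$Q[\mathbf F]=\prod_{i:\,V_i\in\mathbf F}Q[\mathbf C^{(i)}]/Q[\mathbf C^{(i-1)}].$$
Hence $\mathbf F$ is flat.

*Part 2.* Let $\mathbf F$ be the c-component of $V$. By (Q3) and (Q4),
$$Q[\mathbf C\setminus\{V\}]=Q[\mathbf C\setminus\mathbf F]\sum_VQ[\mathbf F].$$
Both factors are $\mathbf T$-flat by Part 1.

*Part 3.* Suppose that $V\notin\mathbf T$ in Part 2. Flatness of $\mathbf F$ gives $\sum_VQ[\mathbf F]\asymp Q[\mathbf F]$, so $Q[\mathbf C\setminus\{V\}]\asymp Q[\mathbf C]$. Remove such vertices for as long as possible. No vertex of $\mathbf C^\circ$ is ever removed, and the final set is anchored, so it equals $\mathbf C^\circ$. Thus $Q[\mathbf C^\circ]\asymp Q[\mathbf C]$, and (Q2) handles every set in between. ∎

### C.2 Proof of Proposition 5.3

Suppose the current set in Cloak contains a cloak $\mathbf H_0$. A c-component of the current set that intersects $\mathbf H_0$ contains a c-component of $\mathbf H_0$. A sink of the current set that lies in $\mathbf H_0$ is a sink of $\mathbf H_0$. Since $\mathbf H_0$ is also anchored, no step removes any of its vertices. The final set is empty or is a cloak, so Cloak is correct. The same argument shows that Blind returns $\mathrm{Blind}(\mathbf R)$.

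A call to Cloak takes time $O(n(n+m))$, and so does computing the blocks. The c-components that occur in one call to Blind form a laminar family, so at most $2n$ distinct sets need testing. Blind is called $O(n)$ times. ∎

### C.3 Proof of Theorem 5.1, Part 1

Run Blind$(\mathbf R^*\cup\mathbf Y)$. It starts at $\mathbf B_0:=\mathbf V^+\setminus\mathbf X$ and ends at $\mathbf B^*:=\mathrm{Blind}(\mathbf R^*\cup\mathbf Y)$.

**Lemma C.1.** Every c-component $\mathbf C$ discarded during this run is flat.

*Proof.* Let $\mathbf H$ be an inclusion-minimal flat set containing $\mathbf C$. It exists because $\mathbf V^+$ is flat. Minimality and the three parts of Lemma 4.4 show that

- $\mathbf H$ is a single c-component;
- every vertex of $\mathbf H\setminus(\mathbf C\cup\{S\})$ has a child in $\mathbf H$;
- $\mathbf H=\mathbf H^\circ\cup\mathbf C$.

It follows that every c-component of $\mathbf H^\circ$ touches $\mathbf C$. Let $\mathbf H'$ be the union of those that intersect $\mathbf X$, and let $\mathbf N$ be the union of the others. Then $\mathbf N\cup\mathbf C$ is a single c-component contained in $\mathbf B_0$.

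Consider the first step of the run that removes a vertex of $\mathbf N\cup\mathbf C$. Suppose that it deletes a sink $V\notin\mathbf R^*\cup\mathbf Y$. The vertices of $\mathbf C$ leave by being discarded, so $V\in\mathbf N\setminus\mathbf C$. Also $V\ne S$, since $S\in\mathbf R^*$. Thus $V$ has a child in $\mathbf H$ but none in $\mathbf N\cup\mathbf C$, which gives $V\in Pa(\mathbf H')$. Since $\mathbf N$ is anchored and $V$ has no child in it, $V\in\mathbf T$. Every c-component of $\mathbf H'$ lies in a block that intersects $\mathbf X$. Hence $V\in\mathbf R^*$, a contradiction.

So that step discards a c-component. This component contains $\mathbf N\cup\mathbf C$, and therefore it is $\mathbf C$. Hence $\mathbf N\subseteq\mathbf C$ and $\mathbf H=\mathbf H'\cup\mathbf C$.

Every sink of $\mathbf H'$ outside $\mathbf C\cup\{S\}$ now has a child in $\mathbf C$. If $\mathbf H'$ were non-empty, it would be a cloak for $\mathbf C$, and $\mathbf C$ would not have been discarded. Thus $\mathbf C=\mathbf H$ is flat. ∎

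Let $\mathbf A$ be the union of the blocks that intersect $\mathbf X$ or touch $\mathrm{Blind}(\mathbf R^*)$. Let $\mathbf I\subseteq\mathbf B_0$ be the union of the other blocks. By definition, $\mathbf T\cap Fa(\mathbf A)\subseteq\mathbf R^*$. By (Q1), the factor of any flat subset of $\mathbf A$ is therefore $\mathbf R^*$-flat.

Define
$$\Psi[\mathbf B]:=Q[\mathbf B]/Q[\mathbf B\cap\mathbf I].$$
For a flat set $\mathbf C$, we have $\mathbf C^\circ\subseteq\mathbf C\cap(\mathbf A\cup\mathbf I)\subseteq\mathbf C$. Lemma 4.4 and (Q3) then give
$$\Psi[\mathbf C]\asymp Q[\mathbf C\cap\mathbf A],\qquad\text{and }Q[\mathbf C\cap\mathbf A]\text{ is }\mathbf R^*\text{-flat}.\tag{4}$$
Taking $\mathbf C=\mathbf V^+$ shows that $Q[\mathbf I]\asymp\pi/Q[\mathbf A]$ is $\mathbf R^*$-flat.

Now assume (3). Fix $\mathbf x$, a value $\mathbf r$ of $\mathbf R^*\setminus(\mathbf X\cup\{S\})$, and $\mathbf y$. Let $\psi(\mathbf B)$ be the maximum of $\Psi[\mathbf B]$ over the remaining variables. For a discarded set $\mathbf C$, let $q_{\mathbf C}$ be the value of $Q[\mathbf C\cap\mathbf A]$ at a reference configuration extending $(\mathbf x,\mathbf r)$. Since $\mathbf Y\cap\mathbf R^*=\varnothing$, we can use the same reference configuration for every $\mathbf y$.

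*Lower estimate.* When $\mathbf C$ is discarded from $\mathbf B$, we have $\Psi[\mathbf B]=\Psi[\mathbf B\setminus\mathbf C]\,\Psi[\mathbf C]$. Lemma C.1 and (4) give $\psi(\mathbf B)\asymp q_{\mathbf C}\,\psi(\mathbf B\setminus\mathbf C)$.

When a sink $V$ is deleted, it is one of the maximized variables. If $V\notin\mathbf I$, the denominator of $\Psi[\mathbf B]$ does not involve $V$, so $\Psi[\mathbf B\setminus\{V\}]=\sum_V\Psi[\mathbf B]$. If $V\in\mathbf I$, then
$$\Psi[\mathbf B\setminus\{V\}]=\frac{\sum_VQ[\mathbf B]}{\sum_VQ[\mathbf B\cap\mathbf I]}\le\max_V\Psi[\mathbf B].$$
In both cases $\psi(\mathbf B)\gtrsim\psi(\mathbf B\setminus\{V\})$. Over the whole run, we obtain
$$\psi(\mathbf B_0)\gtrsim\psi(\mathbf B^*)\prod_{\mathbf C}q_{\mathbf C},\tag{5}$$
where the product is over the discarded sets.

*Upper estimate.* By (3), $\mathbf B^*$ misses $\mathbf Y$. Its sinks thus lie in $\mathbf R^*$, so $\mathbf B^*\subseteq\mathrm{Blind}(\mathbf R^*)$ and $\mathbf B^*$ does not touch $\mathbf I$. A discarded set touches nothing that remains after it, and $\mathbf A$ does not touch $\mathbf I$. Hence no two of the sets $\mathbf B^*$, $\mathbf I$ and $\mathbf C\cap\mathbf A$ (for $\mathbf C$ discarded) touch. All of them lie in $\mathbf B_0$, so (Q2) and (Q3) give
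$$\Psi[\mathbf B_0]=\frac{Q[\mathbf B_0]}{Q[\mathbf I]}\le Q[\mathbf B^*]\prod_{\mathbf C}Q[\mathbf C\cap\mathbf A].$$
Since $\Psi[\mathbf B^*]=Q[\mathbf B^*]$, relation (5) holds with $\asymp$.

*Conclusion.* By (3) and (Q1), $Q[\mathbf B^*]$ does not involve $\mathbf Y$. So the right side of (5) does not depend on $\mathbf y$. Moreover,
$$P_{\mathbf x}(\mathbf y,\mathbf r,S=1)=\sum\Psi[\mathbf B_0]\,Q[\mathbf I],$$
where the sum runs over the maximized variables and $Q[\mathbf I]$ is $\mathbf R^*$-flat. Therefore
$$P_{\mathbf x}(\mathbf y,\mathbf r,S=1)\asymp P_{\mathbf x}(\mathbf y',\mathbf r,S=1)\quad\text{for all }\mathbf y,\mathbf y'.$$
Summing over $\mathbf y'$ and over all $\mathbf r$ that extend $\mathbf w$ gives $P^s_{\mathbf x}(\mathbf y\mid\mathbf w)\gtrsim1$. ∎

### C.4 Proof of Theorem 5.1, Part 2

Throughout this subsection the graph is direct. We build models in layers, keeping $P^s$ uniform.

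**Null models.** A model is *null* if its observed variables are bit strings, it has finitely many exogenous variables with finite ranges, and $P^s$ is uniform. We take $\mathbf x$ and $\mathbf w$ to be all zeros. Let $\mu$ be the law of the exogenous vector $\mathbf u$ under $do(\mathbf X=0)$, conditioned on $\mathbf W=0$ and $S=1$. Under $\mu$, events about observed variables are evaluated in the intervened model.

**Extensions.** An *extension* adds independent exogenous variables and appends bits to the observed variables. Old bits keep their equations. The new $S$ equals 1 when the old $S$ equals 1 and a new test passes. We use two observations.

- An extension of a null model is null if the following holds without intervention. Given any old $\mathbf u$ with old $S=1$, the probability that the appended bits take a given value and the test passes is one fixed positive constant.
- The new law $\mu'$ gives the old $\mathbf u$ a probability proportional to $\mu(\mathbf u)\lambda(\mathbf u)$. Here $\lambda(\mathbf u)$ is the probability, given $\mathbf u$ and under the intervention, that the test passes and the new bits of $\mathbf W$ are 0.

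When a parity layer contains $S$, the bit $\xi_S$ is computed inside the equation of $S$ and is not recorded. The test then always requires $\xi_S=0$, in addition to any stated condition.

**Steering.** An event is *local at $V$* if it is determined by $Pa(V)$ and $\mathbf U^V$.

Call $V$ *steerable* if there is an integer $k$ with the following property. For every null model, every event $E$ about the value of $V$ with $\mu(E)>0$, and every $\varepsilon>0$, there is a null extension that appends $k$ bits to each observed variable and whose law $\mu'$, on the old exogenous variables, is within $\varepsilon$ of $\mu(\cdot\mid E)$ in total variation. Call $V$ *fully steerable* if the same holds for all events local at $V$.

We note three facts.

- Private fair coins can always be appended, so an upper bound on the number of new bits is enough.
- Vertices of $\mathbf X\cup\mathbf W\cup\{S\}$ are steerable, because they are constant under $\mu$.
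- We can steer to an intersection of events about several steerable vertices, provided that it has positive probability. Indeed, we steer to the events in turn and use the continuity of conditioning.

In each construction below, the number of appended bits is independent of the starting model, the event and the accuracy.

**Lemma C.2.** Suppose a block $\mathbf F$ intersects $\mathbf X$, or touches $\{V_0\}$ for a fully steerable vertex $V_0$. Then every $Z\in\mathbf T\cap Fa(\mathbf F)$ is steerable.

*Proof.* We may assume $Z\notin\mathbf X\cup\{S\}$. Let $E$ be an event about $Z$ with $\mu(E)>0$. It is local at some $V_1\in\mathbf F$, namely $Z$ or a child of $Z$. Let $V_1$ compute a bit $b$ that is 0 on $E$ and is a fresh fair coin otherwise.

Add an exogenous bit $U$ with $P(U=0)=\delta$, where $0<\delta<1/2$. If $\mathbf F$ intersects $\mathbf X$, give it to any $V_2\in\mathbf F$. Otherwise, share it between $V_0$ and a vertex $V_2\in\mathbf F$ that equals $V_0$ or is joined to it by a bidirected edge. Append a parity layer on $\mathbf F$ with inputs
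$$a_V=b\,\mathbb 1[V=V_1]+U\,\mathbb 1[V=V_2].$$

Let $q$ be the law of $U+b$ given the old variables. Thus $(q(0),q(1))$ equals $(\delta,1-\delta)$ on $E$ and $(1/2,1/2)$ off $E$. Let the test pass with probability $\delta/q(\sigma_{\mathbf F}(\xi))$. By directness and Lemma B.1(4), $S$ can evaluate both $E$ and $\sigma_{\mathbf F}$. Without intervention, each $\xi$ has conditional probability $2^{1-|\mathbf F|}q(\sigma_{\mathbf F}(\xi))$. The extension is therefore null.

Now intervene. If $\mathbf F$ intersects $\mathbf X$, then $\xi$ is uniform on $\mathbf F\setminus\mathbf X$. If not, condition also on $U=0$. Then $\xi$ is uniform on $\{\sigma_{\mathbf F}=0\}$ when $E$ holds, and uniform on all vectors otherwise.

In both cases $\lambda$ equals a constant $\alpha$ on $E$ and a constant $\beta\le2\delta$ off $E$. The value $\xi=0$ shows that $\alpha\ge2^{-|\mathbf F|}$. As $\delta\to0$, the resulting law tends to $\mu(\cdot\mid E)$.

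This finishes the first case. In the second case, $\{U=0\}$ is local at $V_0$ and has positive $\mu'$-probability, so we finish by steering to it. ∎

**Lemma C.3.** Suppose every c-component of $\mathbf B\subseteq\mathbf V^+\setminus\mathbf X$ has a cloak. For every null model and every $\varepsilon>0$, there are a null extension and events $\Gamma_V$, local at $V$ for $V\in\mathbf B$, with two properties.

1. Without intervention, whenever $S=1$, each c-component of $\mathbf B$ contains a vertex $V$ at which $\Gamma_V$ fails.
2. The event $\Gamma:=\bigcap_V\Gamma_V$ has $\mu'(\Gamma)\ge1-\varepsilon$, and $\mu'$ is within $\varepsilon$ of $\mu$ on the old exogenous variables.

*Proof.* Property 1 persists under further extensions, and the errors in property 2 add up. So we may treat the c-components one at a time, and assume that $\mathbf B$ is a single c-component.

Let $\mathbf H$ be a cloak for $\mathbf B$, with c-components $\mathbf F_1,\dots,\mathbf F_p$. Since $\mathbf F_j$ touches $\mathbf B$, a new bit $b_j$ can be shared between a vertex of $\mathbf F_j$ and a vertex of $\mathbf B$, possibly the same vertex. Put $b_1^*=1$ and $b_j^*=0$ for $j>1$. Let $P(b_j\ne b_j^*)=\delta$, where $0<\delta<1/2$.

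Append a parity layer on $\mathbf H$, with input $b_j$ at the chosen vertex of $\mathbf F_j$ and input 0 elsewhere. Writing $q_j$ for the law of $b_j$, let the test pass with probability
$$\prod_j\delta/q_j(\sigma_{\mathbf F_j}(\xi)).$$
As in Lemma C.2, $S$ can evaluate this quantity and the extension is null.

The events $\Gamma_V$ check the following conditions.

- For each $j$, the vertex of $\mathbf B$ that holds $b_j$ checks that $b_j=b_j^*$.
- For each sink $Z\ne S$ of $\mathbf H$, a vertex of $\mathbf B$ that is $Z$ or a child of $Z$ checks that $\xi_Z=0$.

Without intervention, the sum of the sink bits equals $\sum_jb_j$ by Lemma B.1. If $S=1$ and all checks succeeded, this would read $0=1$. This proves property 1.

Every $\mathbf F_j$ intersects $\mathbf X$. Under the intervention, $\xi$ is therefore uniform on $\mathbf H\setminus\mathbf X$ and independent of $(\mathbf u,b_1,\dots,b_p)$. Hence, under $\mu'$ and given any possible value of $\xi$, that tuple has law $\mu\otimes q_1\otimes\dots\otimes q_p$.

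The sinks of $\mathbf H$ lie in $\mathbf T$, because $\mathbf H$ is anchored. They also lie in blocks that intersect $\mathbf X$, so they are steerable by Lemma C.2. Steer their $\xi$-bits to 0, which is an event of positive probability. For small $\delta$ and accurate steering, property 2 follows. ∎

The next construction reveals a bit only when all the local checks succeed. This idea is borrowed from conditional disclosure of secrets [GIKM00].

**Lemma C.4.** Let $\mathbf R\supseteq\mathbf W\cup\{S\}$ consist of steerable vertices, and let $\mathbf B$ be as in Lemma C.3.

1. If all sinks of $\mathbf B$ lie in $\mathbf R$, then every vertex of $\mathbf B$ is fully steerable.
2. If the sinks of $\mathbf B$ outside $\mathbf R$ form a non-empty subset of $\mathbf Y$, then the conclusion of Theorem 5.1(2) holds.

*Proof.* Start from a null model and apply Lemma C.3. Fix $V_0\in\mathbf B$ and a bit $b$ that $V_0$ can compute. Append a parity layer $\zeta$ on $\mathbf B$ with the following inputs. If $\Gamma_V$ fails, $a_V$ is a fresh fair coin. If $\Gamma_V$ holds, $a_V=b\,\mathbb 1[V=V_0]$. The only test is $\zeta_S=0$, in case $S\in\mathbf B$.

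Without intervention, each c-component has a fair input whenever the old $S$ equals 1. Then $\zeta$ is uniform, so the extension is null.

Under the intervention and on $\Gamma$, the vector $\zeta$ is uniform subject to
$$\sigma_{\mathbf F}(\zeta)=b\,\mathbb 1[V_0\in\mathbf F]\quad\text{for every c-component }\mathbf F\text{ of }\mathbf B.\tag{6}$$
In particular, its sink bits sum to $b$.

Let $E'$ be the event that $\zeta_V=0$ for all sinks $V\in\mathbf R\setminus\{S\}$. Conditioning on $E'$ replaces $\lambda$ by a weight $\lambda'\le1$, the probability that $E'$ holds, the test passes, and the $\zeta$-bits of $\mathbf W$ are 0. In both parts we will see that $E'$ has positive probability, so that we can steer to it.

*Part 1.* Let $E$ be local at $V_0$ in the starting model, with $\mu(E)>0$. Take $b=0$ on $E$ and $b=1$ off $E$.

On $\Gamma\setminus E$ we have $\lambda'=0$, since the sink bits cannot all be 0. On $\Gamma\cap E$, the weight $\lambda'$ is constant. It is at least $2^{-|\mathbf B|}$, since $\zeta=0$ satisfies (6). As the error in Lemma C.3 tends to 0, the law conditioned on $E'$ therefore tends to $\mu(\cdot\mid E)$ on the original exogenous variables. Steering to $E'$ proves the claim.

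*Part 2.* Start from the model in which each observed variable is a fair coin and $S\equiv1$. Let $V_0$ be a sink outside $\mathbf R$, and let $b\in\{0,1\}$ be a constant.

The vector that equals $b$ at $V_0$ and 0 elsewhere satisfies (6) and vanishes on $\mathbf R$. Thus $\lambda'\ge2^{-|\mathbf B|}$ on $\Gamma$. Hence the probability of $\Gamma$ given $E'$ tends to 1 as the error in Lemma C.3 tends to 0.

After steering to $E'$, the sum of $\zeta_V$ over the sinks outside $\mathbf R$ equals $b$ with probability arbitrarily close to 1. These sinks belong to $\mathbf Y$. The domains and the positions of these bits depend neither on $b$ nor on the accuracy. Let $\mathcal E$ be the set of values of $\mathbf Y$ for which the sum is 1. The choices $b=0$ and $b=1$ give infimum 0 and supremum 1. ∎

**Completing the proof.** We first show that every vertex of $\mathbf R^*$ is steerable, following the iteration in sBound. The initial set $\mathbf W\cup\{S\}$ is steerable. If $\mathbf R$ is steerable, then $\mathrm{Blind}(\mathbf R)$ is fully steerable by Lemma C.4(1). By Lemma C.2, all vertices added in the next round are steerable.

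Suppose (3) fails, and let $\mathbf B:=\mathrm{Blind}(\mathbf R^*\cup\mathbf Y)$. If $\mathbf B$ has a sink outside $\mathbf R^*$, apply Lemma C.4(2).

Otherwise, every vertex of $\mathbf B$ is fully steerable. Every vertex of $Fa(\mathbf B)$ is then steerable, since events about its value are local at a vertex of $\mathbf B$. As (3) fails, some $Y\in\mathbf Y$ is steerable. Start from the fair-coin model and steer the bit of $Y$ to 0 or to 1. Let $\mathcal E$ be the event that this bit equals 1.

In both cases, each $\mathbf y$ lies in $\mathcal E$ or in its complement, so its sharp lower bound is 0. ∎

### C.5 Proof of Theorem 5.1, Part 3

By (Q2), $Q^s[\mathbf D_i]\ge Q^s[\mathbf H_i]>0$ at every configuration. By (Q1), the left side depends only on $Fa(\mathbf D_i)\cup\mathbf V_{AS}$, so we may maximize the right side over the other variables. Substituting into (2) gives the lower bound. Summing the lower bounds over $\mathbf y'\ne\mathbf y$ gives the upper bound. If there is no s-Hedge, then $\mathbf H_i=\mathbf D_i$ for all $i$, and $\ell=P^s_{\mathbf x}$. ∎

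### C.6 Proof of Proposition 5.4

Apply Theorem 3.2 with treatment $\mathbf X_{NS}$ and outcome $\mathbf Y\cup\mathbf X_{AS}\cup\mathbf Z$. Condition (1) is then trivial and $\mathbf D$ is unchanged, so $h$ is computable from $P^s$.

Let $g(\mathbf x_{AS},\mathbf z):=\prod_{X\in\mathbf X_{AS}}P(x\mid pa_X)$. By (Q3), $Q[\mathbf V^+\setminus\mathbf X]=Q[\mathbf V^+\setminus\mathbf X_{NS}]/g$. Hence
$$P^s_{\mathbf x}(\mathbf y)=\sum_{\mathbf z}\omega(\mathbf z)h(\mathbf z),\qquad\omega(\mathbf z)\propto P^s(\mathbf x_{AS},\mathbf z)/g(\mathbf x_{AS},\mathbf z),$$
where the weights $\omega$ sum to 1. This proves the bounds.

For sharpness, replace the mechanisms of $\mathbf X_{AS}$ by any positive kernels, with product $g'$. Add a selection test that passes with probability $cg/g'$, for a small constant $c>0$. This is possible because $\mathbf X_{AS}\cup\mathbf Z\subseteq Pa(S)$. It leaves $P^s$ and $h$ unchanged, and replaces $g$ by $g'$ in $\omega$.

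Fix $\mathbf z^*$. Let each $X\in\mathbf X_{AS}$ take its value in $\mathbf x$ with probability $\delta$ when its parents agree with $(\mathbf x,\mathbf z^*)$, and with probability $1/2$ otherwise. As $\delta\to0$, the weights concentrate on $\mathbf z^*$. ∎

### C.7 Proof of Theorem 6.1

Let $p=P(S=1\mid Pa(S))$ in a $(\mathbf J,\Lambda)$-limited model, and let $p'$ be the minimum of $p$ over the values of $\mathbf J$. Then $p/\Lambda\le p'\le p$. Replacing $p$ by $p'$ gives a model for $\mathcal G'$.

With or without intervention, every probability conditioned on $S=1$, and possibly on further values, changes by a factor of at most $\Lambda$. The new data distribution is thus at least $\eta/\Lambda$ everywhere. If (3) holds in $\mathcal G'$, Theorem 5.1(1) gives the stated bound.

If (3) fails in $\mathcal G'$, then Theorem 5.1(2) applies, because $\mathcal G'$ is direct. Every model for $\mathcal G'$ is a $(\mathbf J,1)$-limited model for $\mathcal G^s$. ∎
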